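# A universal small deviation bound for the kernel estimate

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider the kernel estimate $f_{nh}$ of a density $f$ on the line, computed from $n$ independent observations with smoothing factor $h$ and a nonrandom, integrable, possibly signed kernel $K$. We prove that there are universal constants $c,C,\varepsilon_0>0$ such that, for $1/n\le\varepsilon\le\varepsilon_0$,

$$e^{-C\log^2(1/\varepsilon)}\le\sup_{K,f}P\left(\inf_{h>0}\int|f_{nh}-f|\le\frac{\varepsilon}{\sqrt n}\right)\le e^{-c\log^2(1/\varepsilon)}.$$

Devroye's lower bound of order $1/\sqrt n$ for the expected error extends, with another constant, to all data-dependent $h$. For fixed $f$ and $K$, the error almost surely exceeds $n^{-1/2}\exp(-C\sqrt{\log\log n})$ for all $h$ and all large $n$, and no universal sequence tending to zero can replace $C$.

**Keywords:** density estimation, $L_1$ error, kernel estimate, data-dependent smoothing, small deviations, Turán–Nazarov inequality.

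## 1. Introduction

We determine how likely a kernel estimate can be to beat the rate $1/\sqrt n$. Let $X,X_1,X_2,\dots$ be independent real random variables with density $f$. Let $K$ be a nonrandom real integrable function, put $K_h(x)=K(x/h)/h$, and define

$$f_{nh}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad J_{nh}=\int|f_{nh}-f|$$

(Rosenblatt, 1956; Parzen, 1962). Our lower bounds hold even for the Kolmogorov distance, with $h$ chosen after seeing both $f$ and the data:

$$D_n=\inf_{h>0}\ \sup_z\left|\int_{-\infty}^z(f_{nh}-f)\right|\le\inf_{h>0}J_{nh}.$$

Both infima are measurable, by continuity in $h$.

**Theorem 1.** *There are universal constants $c,\varepsilon_0>0$ such that, whenever $1/n\le\varepsilon\le\varepsilon_0$,*

$$\sup_{K,f}P\left(D_n\le\varepsilon/\sqrt n\right)\le\exp\left(-c\log^2(1/\varepsilon)\right).$$

*Furthermore, $\inf_{K,f}ED_n\ge c/\sqrt n$ for every $n\ge1$.*

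Section 3 shows that the order $\log^2(1/\varepsilon)$ is exact, already for the $L_1$ error with a nonrandom $h$. Thus, for each $s>\frac12$, the largest possible probability of an error below $n^{-s}$ is $\exp(-\Theta(\log^2n))$, whether or not the smoothing factor is picked by an oracle. Section 4 gives the corresponding almost sure bound.

The closest earlier result is the inequality $EJ_{nh}\ge1/\sqrt{528n}$ of Devroye (1989), valid for all $f$, $K$ and nonrandom $h$. We do not improve its numerical constant. That inequality, however, does not cover automatic choices of $h$, and it does not say how often the error can fall far below its mean. The concentration inequality of Devroye (1991) does not settle this, since it allows fluctuations of order $\int|K|/\sqrt n$. Devroye (1988) has bounds that depend upon $f$, and Devroye and Penrod (1984) obtain the order $n^{-2/5}$ for even nonnegative kernels. These are asymptotic bounds on the mean. For the attainment of the rate $1/\sqrt n$ by signed kernels, see Devroye and Györfi (1985).

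Exponents of order $\log^2(1/\varepsilon)$ are known for particular Gaussian processes with exponentially decreasing spectra (Dunker, Lifshits and Linde, 1998; Aurzada et al., 2009). Here the sample is finite, nothing is assumed about $f$, $\int|K|$ is unrestricted, and $h$ ranges over a half-line. The main step is Lemma 3, which bounds the Kolmogorov widths of the translates of a distribution function from below, uniformly over all densities.

Some lower limit on $\varepsilon$ is necessary in Theorem 1. If $f=K$ is the standard normal density, then $J_{n1}\le\max_i|X_i|$, so for fixed $n$ the probability is at least a constant times $\varepsilon^n$.

## 2. Proof of Theorem 1

The letters $c,C$ denote positive universal constants that may change from line to line. We take $\varepsilon$ small and put $L=\log(1/\varepsilon)$. The distribution function and characteristic function of $f$ are $F$ and $\phi$.

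Integrable functions are identified with signed measures. For a finite signed measure $\sigma$, let $\sigma_r$ be its image under $x\mapsto rx$, and let $\|\sigma\|=\sup_z|\sigma(-\infty,z]|$. Then $\|\sigma_r\|=\|\sigma\|$ for $r>0$, and $\|\sigma*\tau\|\le\|\sigma\|\,|\tau|(\mathbb R)$. We write $\mu_n$ for the empirical measure and $\alpha=\sqrt n(\mu_n-f)$. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality is $P(\|\alpha\|>t)\le2e^{-2t^2}$ (Massart, 1990).

We use two further published results. Nazarov (1994) proved that

$$\sup_I|p|\le(C|I|/|E|)^m\sup_E|p|,\qquad p(t)=\sum_{j=0}^mv_je^{itx_j},$$

for real $x_j$, complex $v_j$, a bounded interval $I$, and a set $E\subset I$ of positive Lebesgue measure $|E|$. Taking a sublevel set for $E$ gives the following form.

**Lemma 1.** *There is a universal $a>1$ such that, for all such $p$ and $I$, we have $|p|\ge a^{-m}\sup_I|p|$ on at least three quarters of $I$.* □

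The second result is due to Zaitsev (1987); see inequality (1.1) of Berthet and Mason (2006).

**Lemma 2.** *Let $Y_1,\dots,Y_n$ be i.i.d. in $[-1,1]^m$, and let $S=n^{-1/2}\sum(Y_i-EY_i)$. For each $\delta>0$, $S$ can be coupled with a centered normal vector $G$ of the same covariance so that, in the Euclidean norm,*

$$P(|S-G|>\delta)\le Cm^2\exp\left(-c\delta\sqrt n/m^{5/2}\right).\qquad\square$$

The next lemma supplies as many nondegenerate directions as we wish.

**Lemma 3.** *There is a universal $B>0$ with the following property. Let $f$ be a density, $0<r\le1$, and $u_z(x)=F((z-x)/r)$. If $m\ge1$ and $V\subset L_2(f)$ is a subspace of dimension at most $m$, then some $u_z$ lies at distance at least $e^{-Bm}$ from $V$.*

**Proof.** For $\nu=gf$, the inner product of $u_z$ and $g$ equals $(f_r*\nu)(-\infty,z]$. It therefore suffices to find $g$ with

$$g\perp V,\qquad \sup|g|\le e^{Cm},\qquad\|f_r*\nu\|\ge e^{-Cm}.\tag{1}$$

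*Choice of scale.* As in the last step of Devroye (1989), we use the intermediate value theorem to remove the dependence upon $f$. Put

$$\Gamma(w)=\inf_{y\in\mathbb R^m}E\prod_{j=1}^m\min(1,|X-y_j|/w).$$

This function is continuous, because $s^{-m}\Gamma(w)\le\Gamma(sw)\le\Gamma(w)$ for $s\ge1$. It tends to $0$ as $w\to\infty$. It tends to $1$ as $w\to0$, since $\Gamma(w)\ge1-m\sup_xP(|X-x|<w)$. The lemma is invariant under rescaling of $X$, so we may assume that

$$\Gamma(1)=\gamma:=(8ea)^{-m}.$$

Write $\Pi(x,y)=\prod_j\min(1,|x-y_j|)$, and fix distinct nodes $y_1,\dots,y_m$ with $E\Pi(X,y)\le2\gamma$. With probability at least $1-2\gamma\ge\frac12$, $X$ is within distance $1$ of a node. Hence some node $y_*$ satisfies

$$P(|X-y_*|\le1)\ge1/(2m).\tag{2}$$

*The characteristic function is seldom small.* Given $x$, interpolate $s\mapsto e^{its}$ by a polynomial of degree less than $k$ at the $k$ nodes within distance $1$ of $x$. Use the zero polynomial if $k=0$. The value of the interpolant at $x$ is a linear combination of the $e^{ity_j}$, whose coefficients are bounded measurable functions of $x$ alone. By the Hermite–Genocchi formula, the error at $x$ is at most

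$$\Pi(x,y)|t|^k/k!\le e^{|t|}\Pi(x,y).$$

Integrating against $f$, we get a sum $p(t)=\sum p_je^{ity_j}$ with $|\phi-p|\le2\gamma e^m\le a^{-m}/4$ on $[0,m]$. In particular, $|p(0)|\ge\frac34$. Lemma 1 on $[0,rm]$ now gives

$$|\phi(rt)|\ge a^{-m}/2\quad\text{for $t$ in at least three quarters of }[0,m].\tag{3}$$

*Heavy cells.* There is a universal $b>0$ such that

$$\int_0^1\log|e^{i\tau s}-1|\,d\tau\ge\log\min(1,|s|)-b,\qquad s\ne0.\tag{4}$$

Indeed, the left side is continuous in $s\neq0$, equals $\log|s|-1+o(1)$ as $s\to0$, and tends to $0$ as $|s|\to\infty$. Define

$$\kappa=\frac{\gamma}{4(2a^2e^b)^m},\qquad\theta=\frac{\kappa^2}{64\pi m^3},\qquad M=64m^3,\qquad\beta=\frac{\theta\gamma}{24M}.$$

The numbers $\kappa,\theta,\beta$ lie in $[e^{-Cm},1]$. Call a cell $[k\theta,(k+1)\theta]$, $k\in\mathbb Z$, *heavy* if its probability is at least $\beta$. The union $H$ of the heavy cells is compact.

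*Case 1: $P(X\notin H)\le\gamma/2$.* Since $\Gamma(1)=\gamma$, we have $\max_{x\in H}\Pi(x,y')\ge\gamma/2$ for every $y'\in\mathbb R^m$. Following Fekete's classical construction, choose $x_0,\dots,x_m\in H$ to maximize $\prod_{j<k}\min(1,|x_j-x_k|)$. Each point is optimally placed given the others, so

$$\prod_{k\ne j}\min(1,|x_j-x_k|)\ge\gamma/2\quad\text{for every }j.\tag{5}$$

Let $\rho_j$ be the law of $X$ conditioned on a heavy cell containing $x_j$. As $\dim V\le m$, there are real $v_0,\dots,v_m$ with $\max|v_j|=1$ such that $\nu=\sum v_j\rho_j=gf$ satisfies $g\perp V$. Also, $|g|\le(m+1)/\beta$.

Put $q(t)=\sum v_ke^{itx_k}$, and take $j$ with $|v_j|=1$. By (4) and (5), there is a $\tau\in[0,1]$ for which the polynomial

$$Q(\zeta)=\prod_{k\ne j}(\zeta-e^{i\tau x_k})=\sum_{l=0}^mQ_l\zeta^l$$

satisfies $|Q(e^{i\tau x_j})|\ge e^{-bm}\gamma/2$. Now $\sum_lQ_lq(l\tau)=v_jQ(e^{i\tau x_j})$ and $\sum|Q_l|\le2^m$. Hence $\sup_{[0,m]}|q|\ge(2e^b)^{-m}\gamma/2$. By Lemma 1 and (3), $|\phi(rt)q(t)|\ge\kappa$ on at least half of $[0,m]$.

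Let $\ell(x)=(m/2)e^{-m|x|}$, whose Fourier transform is at least $\frac12$ on $[0,m]$. Put $U=\ell*f_r*\sum v_k\delta_{x_k}$. Plancherel's identity gives $\int U^2\ge m\kappa^2/(16\pi)$, while $\int|U|\le2m$. Thus $\sup|U|\ge\kappa^2/(32\pi)$.

The function $\ell$ has Lipschitz constant $m^2/2$. Replacing every $\delta_{x_k}$ by $\rho_k$ therefore changes $U$ by at most $m^3\theta=\kappa^2/(64\pi)$. Since $\int|\ell'|=m$, integration by parts yields

$$m\|f_r*\nu\|\ge\sup|\ell*f_r*\nu|\ge\kappa^2/(64\pi).$$

This proves (1).

*Case 2: $P(X\notin H)>\gamma/2$.* Let $\lambda$ be the law of $X$ given $X\notin H$. A unit interval meets at most $3/\theta$ cells, so its $\lambda$-measure is at most $6\beta/(\theta\gamma)=1/(4M)$. Partition the line into intervals $I_1,\dots,I_M$ of $\lambda$-measure $1/M$, and let $\rho_j$ be $\lambda$ conditioned on $I_j$. At least half of the mass of $\rho_j$ lies farther than $1$ from the endpoints of $I_j$.

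Consider the matrix $A_{ij}=(f_r*\rho_j)(I_i+ry_*)$. Its columns are probability vectors, so $\sum A_{ij}^2\le M$. By (2) and $r\le1$, its trace is at least $M/(4m)$.

The vectors $v$ for which $\nu=\sum v_j\rho_j=gf$ has $g\perp V$ form a subspace $W$ of codimension at most $m$. Compute the trace in an orthonormal basis made of bases of $W$ and $W^\perp$. By the Cauchy–Schwarz inequality, $W^\perp$ contributes at most $\sqrt{mM}=M/(8m)$. Hence some unit vector $v\in W$ has $|Av|\ge1/(8m)$. Since $(Av)_i=(f_r*\nu)(I_i+ry_*)$, we obtain $\|f_r*\nu\|\ge1/(16m\sqrt M)$. Finally, $|g|\le2M/\gamma$, and (1) follows. □

We turn to the theorem. Assume first that $n\ge\varepsilon^{-4}$.

*Removing the kernel.* Let primes refer to a second, independent sample. For $h,h'>0$ and $r=h/h'$,

$$f_r*\mu_n-f*(\mu_n')_r=(K_h*\mu_n-f)*(\mu_n')_r-(K_{h'}*\mu_n'-f)_r*\mu_n.\tag{6}$$

The left side does not involve $K$, and its norm is at most the sum of the two Kolmogorov errors. Multiplied by $\sqrt n$, that norm equals

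$$\Delta(r):=\|f_r*\alpha-f*\alpha'_r\|.$$

Exchanging the samples when $h>h'$, we conclude that

$$P(D_n<\varepsilon/\sqrt n)^2\le2P\left(\inf_{0<r\le1}\Delta(r)<2\varepsilon\right).\tag{7}$$

*Reduction to finitely many $r$.* Now let $M=\lceil\varepsilon^{-3}\rceil$. Partition the line into intervals $I_1,\dots,I_M$ of probability $1/M$, and fix points $y_j\in I_j$. Call a sample *regular* if $|\alpha(I)|\le\varepsilon$ whenever $I$ is the intersection of some $I_j$ with a half-line.

By Bernstein's inequality and $\varepsilon\sqrt n\le n\varepsilon^3$, the number $N_j$ of observations in $I_j$ is within $\varepsilon\sqrt n/2$ of $n/M$, except with probability $2e^{-1/(12\varepsilon)}$. In that case $N_j\le2n\varepsilon^3$. Given such an $N_j$, the DKW inequality puts the counts of all the sets $I\subset I_j$ above within $\varepsilon\sqrt n/2$ of their conditional means, except with probability $2e^{-1/(4\varepsilon)}$. So both samples are regular, except with probability $8Me^{-1/(12\varepsilon)}$.

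Write $\bar\sigma=\sum_j\sigma(I_j)\delta_{y_j}$. Then $\|f-\bar f\|\le1/M$. For a regular sample, $\|\alpha-\bar\alpha\|\le\varepsilon$ and $|\bar\alpha|(\mathbb R)\le M\varepsilon$. Consequently, for regular samples and all $r$, $\Delta(r)$ is within $4\varepsilon$ of

$$\|\bar f_r*\bar\alpha-\bar f*\bar\alpha'_r\|=\frac1M\Big\|\sum_{i,j}\big(\alpha(I_i)-\alpha'(I_j)\big)\delta_{y_i+ry_j}\Big\|.$$

This depends upon $r$ only through the ordering, including ties, of the $M^2$ numbers $y_i+ry_j$. Any two of them coincide for at most one $r$. Hence a nonrandom set of at most $2M^4$ values of $r$ represents all orderings that occur in $(0,1]$. It follows that

$$P\left(\inf_{0<r\le1}\Delta(r)<2\varepsilon\right)\le8Me^{-1/(12\varepsilon)}+2M^4\sup_{0<r\le1}P(\Delta(r)<10\varepsilon).\tag{8}$$

*A fixed $r$.* Let $m=\lfloor L/(4B)\rfloor$. By Lemma 3, we can choose $z_1,\dots,z_m$ successively so that $u_{z_k}$ is at distance at least $e^{-Bm}$ from the span of $1,u_{z_1},\dots,u_{z_{k-1}}$. The covariance determinant of

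$$S=\left(\int u_{z_k}\,d\alpha\right)_{k\le m}=\big((f_r*\alpha)(-\infty,z_k]\big)_{k\le m}$$

is the product of the squares of these distances. It is thus at least $e^{-2Bm^2}$.

Given the second sample, the event $\Delta(r)<10\varepsilon$ confines $S$ to a fixed cube of side $20\varepsilon$. Apply Lemma 2 with $\delta=\varepsilon$, and bound the normal density by its maximum, in the manner of Lifshits and Tsirelson (1986). This gives

$$P(\Delta(r)<10\varepsilon)\le(9\varepsilon e^{Bm})^m+Cm^2\exp\left(-c/(\varepsilon m^{5/2})\right)\le e^{-cL^2}.$$

By (7) and (8), $P(D_n<\varepsilon/\sqrt n)\le e^{-cL^2}$ for small $\varepsilon$ and $n\ge\varepsilon^{-4}$. When only $n\ge1/\varepsilon$ is assumed, apply this bound with $\varepsilon^{1/4}$ in place of $\varepsilon$. The first assertion follows.

*The mean.* Taking $\varepsilon=\varepsilon_0$ proves the second assertion for $n\ge1/\varepsilon_0$. For the finitely many other $n$, choose $s,t$ with $F(s)=\frac13$ and $F(t)=\frac23$. With probability $9^{-n}$, all $X_i\le s$ and all $X_i'\ge t$. For every $r>0$, the left side of (6) then gives mass at least $\frac13$ to $(-\infty,s+rt]$, so that $D_n+D_n'\ge\frac13$. Hence $ED_n\ge9^{-n}/6$. □

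## 3. A matching example

**Theorem 2.** *There are universal constants $C,\varepsilon_0>0$ such that, for every $n\ge5$ and $0<\varepsilon\le\varepsilon_0$, some density $f$ and some kernel $K$ with $\int K=1$, both depending upon $n$ and $\varepsilon$, satisfy*

$$P\left(J_{n1}\le\varepsilon/\sqrt n\right)\ge\exp\left(-C\log^2(1/\varepsilon)\right).$$

We use densities with bounded spectrum and light tails, for which the error is governed by $O(L)$ sample moments. If the Fourier transform $\hat g$ is continuously differentiable with compact support, then the Cauchy–Schwarz inequality and Plancherel's identity give

$$\left(\int|g|\right)^2\le\pi\int(1+x^2)|g|^2=\frac12\int\left(|\hat g|^2+|\hat g'|^2\right).\tag{9}$$

Introduce the Hilbert norm $\|\sigma\|_*^2=\int_{-2}^2(|\hat\sigma|^2+|\hat\sigma'|^2)$. Suppose that $\sigma$ is carried by $[-R,R]$, and put $s_k=\int(x/R)^kd\sigma$ and $d=\lceil20R\rceil$. For large $R$,

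$$\max_{0\le k\le d}|s_k|\le e^{-6R}\ \text{ and }\ \sup_k|s_k|\le e^R\quad\text{imply}\quad\|\sigma\|_*\le e^{-3R}.\tag{10}$$

Indeed, $(2R)^k/k!\le e^{-k}$ for $k\ge d$, so on $[-2,2]$ we have

$$|\hat\sigma|+|\hat\sigma'|\le\sum_{k\ge0}\frac{(2R)^k}{k!}\big(|s_k|+R|s_{k+1}|\big)\le(1+R)(e^{-4R}+2e^{-19R}).$$

Fix a kernel $K^0$ whose Fourier transform is smooth, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$. If $\phi$ vanishes outside $[-1,1]$, then $K^0*f=f$. For this kernel, and $EX^2<\infty$, (9) gives

$$\sqrt n\,J_{n1}\le C\|\alpha\|_*.\tag{11}$$

**Lemma 4.** *Let $\varepsilon$ be below a universal constant, $R\ge\log(1/\varepsilon)$ and $n\ge e^{14R}$. Suppose that $\phi$ vanishes outside $[-1,1]$ and that $E(X^2\mathbf 1_{|X|>R})\le\varepsilon^3$. Then, for the kernel $K^0$,*

$$P(J_{n1}\le\varepsilon/\sqrt n)\ge e^{-CR^2}.$$

**Proof.** Let $\rho$ be the law of $X$ given $|X|\le R$. Let $N$ be the number of observations in $[-R,R]$, and put

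$$\alpha^0=N^{-1/2}\sum_{|X_i|\le R}(\delta_{X_i}-\rho),\qquad \xi_i=\mathbf 1_{|X_i|>R}(\delta_{X_i}-\rho),$$

with $\alpha^0=0$ if $N=0$. Since $E\xi_i=f-\rho$,

$$\alpha=\sqrt{N/n}\,\alpha^0+\alpha^1,\qquad\alpha^1=n^{-1/2}\sum_i(\xi_i-E\xi_i).$$

We have $E\|\alpha^1\|_*^2\le E\|\xi_1\|_*^2\le32\varepsilon^3$. By Markov's inequality, with probability at least $\frac12$, both $\|\alpha^1\|_*\le\varepsilon^{5/4}$ and $N\ge n/2$. This event is determined by the indices and values of the observations outside $[-R,R]$. Condition on these, and suppose that the event holds. The other observations are then i.i.d. with law $\rho$.

The moments $s_k$ of $\alpha^0$ satisfy $s_0=0$ and $|s_k|\le2\|\alpha^0\|$. By the DKW inequality, they are all at most $e^R$ in absolute value, except with probability $2\exp(-e^{2R}/2)$.

Apply Lemma 2 to $(s_1,\dots,s_d)$ with $\delta=e^{-6R}/2$. The covariance of $G$ is at most $d$ times the identity, so

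$$P(|G|\le\delta)\ge\big(\delta/(3d)\big)^d\ge e^{-CR^2}.$$

The coupling fails with probability at most $Cd^2\exp(-ce^R/d^{5/2})$. Both exceptional probabilities are negligible compared with $e^{-CR^2}$. Thus (10) applies to $\alpha^0$ with probability at least $e^{-CR^2}$. By (11), we then have $\sqrt nJ_{n1}\le C(\varepsilon^3+\varepsilon^{5/4})\le\varepsilon$. □

**Proof of Theorem 2.** Write $\operatorname{sinc}x=(\sin x)/x$. For a large integer $l$, let $f$ be proportional to $\operatorname{sinc}^{2l}(x/(2l))$, and put $R=6l$. Then $\phi$ vanishes outside $[-1,1]$, and Fourier inversion gives $f\le1/\pi$. In particular, the normalizing constant $f(0)$ is at most $1/\pi$. Hence $f(x)\le(R/(3|x|))^{2l}/\pi$, and

$$E(X^2\mathbf 1_{|X|>R})\le R^39^{-l}\le e^{-2l}.\tag{12}$$

If $n\ge e^{200L}$, take $l=\lceil2L\rceil$ and apply Lemma 4.

If $5\le n<e^{200L}$, take $l=\lceil200L\rceil$ and $\eta=e^{-3l}$. In this range we tailor the kernel to one configuration of points. Let $\phi_n$ be the empirical characteristic function. Let $\Omega$ be the set of samples that lie in $[-R,R]$ and satisfy $|\phi_n|\ge\eta$ on $[-1,1]$. We claim that $P(\Omega)\ge\frac12$.

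By (12), the sample lies in $[-R,R]$ except with probability $e^{-l}$. For such a sample, $|\phi_n'|\le R$ everywhere, and $|\phi_n|\ge\frac12$ on $[-1/R,1/R]$. If it is not in $\Omega$, then $|\phi_n(t)|\le2\eta$ at some point $t$ of a fixed grid of at most $2R/\eta$ points in $[1/R,1]$.

For each such $t$, the law of $tX$ modulo $2\pi$, restricted to the event $|X|\le R$, has density at most $R$. A sum of five independent uniform points on the unit circle has a bounded planar density, because its characteristic function is $O(|\xi|^{-5/2})$ and hence integrable. Conditioning on $X_6,\dots,X_n$, we see that each grid point contributes probability at most $CR^5(n\eta)^2$. The total is at most $CR^6n^2\eta\le CR^6e^{-l}$, which proves the claim.

Partition $[-1,1]^d$ into at most $e^{CR^2}$ cubes of side at most $e^{-6R}$. Classify the samples in $\Omega$ by the cube containing the moments $(s_1,\dots,s_d)$ of $\mu_n$. Some class has probability at least $e^{-CR^2}$. Fix one nonrandom member of it, with empirical measure $\mu^0$ and characteristic function $\phi^0$.

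Let $\hat K=\phi/\phi^0$ on $[-1,1]$, and $\hat K=0$ elsewhere. This function is Hermitian and continuously differentiable, with $\hat K(0)=1$ and $|\hat K|+|\hat K'|\le CR/\eta^2$. By (9), it defines a real integrable kernel, and $K*\mu^0=f$. For every sample in the chosen class, (9) and (10) give

$$J_{n1}=\int|K*(\mu_n-\mu^0)|\le CR\eta^{-2}e^{-3R}=CRe^{-12l}\le\varepsilon/\sqrt n.$$

Since $R\le CL$, the proof is complete. □

## 4. An almost sure bound

For the unsmoothed empirical measure, $\liminf\sqrt{n\log\log n}\,\|\mu_n-f\|=\pi/\sqrt8$ almost surely (Mogulskii, 1979). A kernel estimate can come much closer to $f$ along a subsequence. The next theorem gives the universal limit.

**Theorem 3.** (i) *There is a universal $C$ such that, for every fixed $f$ and $K$,*

$$\sqrt n\,\exp\left(C\sqrt{\log\log n}\right)D_n\to\infty\quad\text{almost surely.}$$

(ii) *For every sequence $b_n\to0$, there is a density $f$ such that, with the kernel $K^0$,*

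$$\liminf_{n\to\infty}\sqrt n\,\exp\left(b_n\sqrt{\log\log n}\right)J_{n1}=0\quad\text{almost surely.}$$

**Proof of (i).** With $c$ as in Theorem 1 and $j$ large, put $\varepsilon=\exp(-\sqrt{(2/c)\log j})$. Cover the integers in $[2^j,2^{j+1}]$ by $O(\varepsilon^{-5})=j^{o(1)}$ blocks $[N,N+\varepsilon^5N]$, with integers $N\ge2^j$. For $n$ in such a block,

$$\sqrt N\|\mu_n-\mu_N\|\le N^{-1/2}\Big\|\sum_{N<i\le n}(\delta_{X_i}-f)\Big\|+\varepsilon^5\sqrt N\|\mu_N-f\|.$$

By the DKW inequality and Ottaviani's maximal inequality, the right side is at most $2\varepsilon^2$ throughout the block, except with probability $Ce^{-1/(2\varepsilon)}=o(j^{-2})$. By Theorem 1, $D_N>\varepsilon/\sqrt N$ except with probability $j^{-2}$.

These probabilities are summable over all blocks. Moreover, $D_n\ge D_N-\|\mu_n-\mu_N\|\int|K|$. By the Borel–Cantelli lemma, almost surely $\sqrt nD_n\ge\varepsilon/2$ for all large $j$ and all $n\in[2^j,2^{j+1}]$. Since $\log j\sim\log\log n$, any $C>\sqrt{2/c}$ will do.

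**Proof of (ii).** We use an infinite product of the kind employed by Ingham (1934). For rapidly increasing integers $l_k$, let $f$ be proportional to

$$\prod_{k\ge1}\operatorname{sinc}^{2l_k}\left(\frac{x}{2^{k+1}l_k}\right).$$

This product is nonnegative and integrable. It is also the characteristic function of a series of independent uniform variables whose sum lies in $[-1,1]$. Hence $\phi$ vanishes outside $[-1,1]$, and $f\le1/\pi$.

Put $R_k=6\cdot2^kl_k$ and $\varepsilon_k=e^{-l_k/2}$. Using only the $k$th factor, we get, as in (12),

$$E(X^2\mathbf 1_{|X|>R_k})\le R_k^39^{-l_k}\le\varepsilon_k^3$$

when $l_k$ is large enough. By Lemma 4, with a sufficiently large universal $C$ and $T_k=\lceil e^{CR_k^2}\rceil$,

$$P(\sqrt nJ_{n1}\le\varepsilon_k)\ge1/T_k\quad\text{for all }n\ge T_k.$$

We may assume that $T_{k+1}\ge2T_k$.

Let $n_j=2^{j^2}$. For $T_k<j\le2T_k$, let $A_j$ be the event that the estimate built from $X_{n_{j-1}+1},\dots,X_{n_j}$ has $L_1$ error at most $\varepsilon_k/\sqrt{n_j-n_{j-1}}$. These events are independent, and each $k$ contributes at least $1$ to the sum of their probabilities. So infinitely many of them occur, almost surely. On $A_j$,

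$$\sqrt{n_j}\,J_{n_j1}\le\varepsilon_k+n_{j-1}J_{n_{j-1}1}/\sqrt{n_j}.$$

By (11) and $EX^2<\infty$, the last term has mean $O(2^{-j})$. Almost surely, it is therefore eventually at most $1/j\le\varepsilon_k$.

Finally, $\sqrt{\log\log n_j}\le C'2^kl_k$ for $T_k<j\le2T_k$, with $C'$ universal. Choose $l_k$ also so large that $C'2^k|b_n|\le\frac14$ for all $n\ge l_k$. Then, almost surely, for infinitely many $k$ the expression in (ii) is at most $2e^{-l_k/4}$ at some $n_j$ with $j>T_k$. □
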